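# How Robust Can Computation-Aware Gaussian Processes Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Computation-aware robust Gaussian processes (IterRCGPs) with fixed actions have a bounded posterior influence function (PIF) under the same weight condition as exact inference. We determine how large that bound must be. Consider $n$ observations and power weights with $w(y)^2\asymp|y|^{-p}$, $1\le p<2$. The exact posterior has PIF $O(n^3)$ for any number of outliers. In contrast, fix $i\ge2$ actions given by nondegenerate analytic features on a random design, such as inducing points for the squared exponential kernel. With probability tending to one, $i$ outliers in otherwise moderate data then produce a PIF of order at least $n^{(4/p-2)i}$. For Fourier eigenvector actions on the circle, with eigenvalues above the noise level, we find the sharp exponent for every number $2\le q\le i$ of outliers. Both results follow from a two-sided estimate valid for every fixed set of actions. Robustness under all data-dependent policies holds exactly when $p\ge2$. Finally, the same examples force a large data-independent constant in the convergence bound of IterRCGP, even when $p=2$.

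## 1 Introduction

Gaussian process (GP) regression is sensitive to outliers and expensive on large datasets. The robust conjugate GP (RCGP, Altamirano *et al.*, 2024) addresses the first problem by giving each observation a weight $w(y)$. Its PIF is bounded whenever $w$ and $|y|w(y)^2$ are bounded. The computation-aware GP (IterGP, Wenger *et al.*, 2022) addresses the second by conditioning on $i$ linear projections of the data, called actions.

Anonymous (2024) combined the two into IterRCGP and stated three guarantees: a bounded PIF under the RCGP condition, a convergence bound for the mean, and a worst-case interpretation of the variance. Sinaga *et al.* (2025) give the same robustness guarantee and observe informally that approximation can aggravate the effect of outliers. Both PIF bounds concern one outlier and leave the size of their constants open. Ezzerg *et al.* (2025) treat many outliers, but for exact inference.

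These results suggest that robustness carries over from the exact posterior to its approximations. We show that it can do so at an exponential price, and that for data-dependent actions it can fail.

**Contributions.**

- We find the necessary and sufficient weight condition for robustness under every policy. Among power weights, the inverse multiquadric is the slowest-decaying one that satisfies it.
- For every fixed action space, we determine the largest shift of the mean under $q$ outliers, up to a factor $q$ and an additive term depending only on the clean data.
- For power weights with $1\le p<2$, we prove a trade-off between influence and posterior variance for fixed actions. We also prove exponential lower bounds for analytic actions on random designs and for Fourier actions on the circle.
- For fixed actions, we bound the best data-independent convergence constant from both sides. This result covers the inverse multiquadric.

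## 2 Preliminaries

Let $\mathcal D=\{(\mathbf x_j,y_j)\}_{j=1}^n$. We subtract the prior mean, so that $f\sim\mathcal{GP}(0,k)$, and write $\sigma^2>0$ for the noise variance. Throughout, $k(\mathbf x,\mathbf x)\le1$ and the kernel matrix $\mathbf K$ is positive definite. Put $\mathbf k_{\mathbf x}=(k(\mathbf x,\mathbf x_j))_j$ and $\|\mathbf v\|_{\mathbf K}^2=\mathbf v^\top\mathbf K\mathbf v$. Then $\|\mathbf v\|_{\mathbf K}$ is the norm of $\mathbf x\mapsto\mathbf k_{\mathbf x}^\top\mathbf v$ in the reproducing kernel Hilbert space $\mathcal H_k$.

**Weights.** We always assume that $w$ is even, positive and continuously differentiable, with $w\le w(0)=\sigma/\sqrt2$ and $w(t)\to0$ as $|t|\to\infty$. RCGP replaces the noise variance and the observation $t$ by

$$\nu(t)=\frac{\sigma^4}{2w(t)^2}\ge\sigma^2,\qquad z(t)=t-\sigma^2(\log w^2)'(t).$$

Write $\mathbf N=\operatorname{diag}(\nu(y_j))$, $\mathbf z=(z(y_j))_j$ and $\tilde{\mathbf K}=\mathbf K+\mathbf N$. In the notation of Anonymous (2024), $\mathbf N=\sigma^2\mathbf J_{\mathbf w}$ and $\mathbf z=\mathbf y-\mathbf m_{\mathbf w}$. The exact RCGP mean is $\hat\mu_*(\mathbf x)=\mathbf k_{\mathbf x}^\top\hat{\mathbf v}$, where $\hat{\mathbf v}=\tilde{\mathbf K}^{-1}\mathbf z$. We measure the size of the clean data by

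$$\bar\nu=\max_j\nu(y_j),\qquad\zeta=\|\mathbf N^{-1/2}\mathbf z\|_2.$$

For $p,c>0$, the *power weights* are $w_p(t)=\frac{\sigma}{\sqrt2}(1+t^2/c^2)^{-p/4}$. They give

$$\nu(t)=\sigma^2(1+t^2/c^2)^{p/2},\qquad z(t)=t\Big(1+\frac{p\sigma^2}{c^2+t^2}\Big).\tag{1}$$

The known robustness condition reads $p\ge1$. The case $p=1$ is of Huber type, and $p=2$ is the inverse multiquadric (IMQ). We set $\gamma=2/p-1$. The letters $a,A$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on $p,c,\sigma$.

**IterRCGP.** A policy selects $i$ linearly independent actions, the columns of $\mathbf S\in\mathbb R^{n\times i}$, with span $\mathcal S$. The actions are *fixed* if they do not depend on $\mathbf y$. With

$$\tilde{\mathbf C}_i=\mathbf S(\mathbf S^\top\tilde{\mathbf K}\mathbf S)^{-1}\mathbf S^\top,\qquad\tilde{\mathbf v}_i=\tilde{\mathbf C}_i\mathbf z,$$

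the posterior of Anonymous (2024)[Eqs. (9)–(10)] has mean and covariance

$$\hat\mu_i(\mathbf x)=\mathbf k_{\mathbf x}^\top\tilde{\mathbf v}_i,\qquad\hat k_i(\mathbf x,\mathbf x')=k(\mathbf x,\mathbf x')-\mathbf k_{\mathbf x}^\top\tilde{\mathbf C}_i\mathbf k_{\mathbf x'}.\tag{2}$$

**Posterior influence.** Let $\mathcal D^c$ range over the datasets obtained by replacing at most $q$ responses, and let $\mathbf f=(f(\mathbf x_j))_j$. Define

$$\mathrm{PIF}_q=\sup_{\mathcal D^c}\mathrm{KL}\big(p(\mathbf f|\mathcal D)\,\|\,p(\mathbf f|\mathcal D^c)\big),\qquad\Delta_q=\sup_{\mathcal D^c}\|\hat\mu_i^c-\hat\mu_i\|_{\mathcal H_k}.$$

The usual notion of robustness is $\mathrm{PIF}_1<\infty$. Appendix A shows that, for every policy,

$$\tfrac12\Delta_q^2\le\mathrm{PIF}_q\le\tfrac12(1+n/\sigma^2)\Delta_q^2+n/\sigma^2.\tag{3}$$

## 3 Cardinal actions

The vector $\tilde{\mathbf v}_i$ minimizes

$$\|\mathbf v\|_{\mathbf K}^2+\sum_j\nu(y_j)\big(v_j-z(y_j)/\nu(y_j)\big)^2$$

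over $\mathcal S$. A gross outlier therefore pins the coordinate $v_j$ to the value $z(y_j)/\nu(y_j)$, which is bounded when $p\ge1$. This suffices when $\mathcal S=\mathbb R^n$. Inside a subspace, however, pinning several coordinates is an interpolation problem, and bounded values can have a very large interpolant.

To quantify this, fix $\mathcal S$ and the clean data. Choose an index set $O$ with $|O|\le q$, an index $b\in O$, and a subset $B\subseteq O\setminus\{b\}$. Put

$$\mathcal E(\mathbf v)=\|\mathbf v\|_{\mathbf K}^2+\sum_{j\notin O}\nu(y_j)v_j^2+\sigma^2\sum_{j\in O\setminus\{b\}}v_j^2.\tag{4}$$

If $\{\mathbf v\in\mathcal S:v_b=1,\ \mathbf v_B=\mathbf 0\}$ is nonempty, $\mathcal E$ has a unique minimizer $\mathbf g$ on it. We call $\mathbf g$ a *$q$-cardinal action*, with energy $E_{\mathbf g}=\mathcal E(\mathbf g)$. Maximizing over the finitely many feasible triples $(O,b,B)$, we define

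$$\chi_q=\max\|\mathbf g\|_{\mathbf K},\qquad M_q=\max\|\mathbf g\|_{\mathbf K}\,\Phi(E_{\mathbf g}),\qquad\text{where }\ \Phi(E)=\sup_t\frac{|z(t)|}{E+\nu(t)}.\tag{5}$$

The number $\chi_q$ is a kernel-norm, $q$-coordinate analogue of the condition number of weighted least squares studied by Dikin (1974), Stewart (1989) and Todd (1990). Ekbatani *et al.* (2022) survey that number and its relation to circuit imbalance.

## 4 Theoretical results

We first treat arbitrary policies (Proposition 1). We then characterize the influence of outliers for fixed actions (Proposition 2), derive lower bounds (Propositions 3–5), and turn to convergence (Proposition 6). All proofs are in the appendices.

**Proposition 1.** *(Sharp weight condition)*
Let $1\le i<n$. Then $\mathrm{PIF}_1<\infty$ for every policy with $i$ actions if and only if $\sup_t|z(t)|w(t)<\infty$. In that case $\mathrm{PIF}_n=O(n^2)$ uniformly over policies and data. Otherwise, the policy

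$$\mathbf S=\mathbf N^{-1/2}[\mathbf e_1+\mathbf e_n,\mathbf e_2,\dots,\mathbf e_i]\tag{6}$$

has $\mathrm{PIF}_1=\infty$.

For power weights the threshold is thus $p=2$, whereas $p\ge1$ suffices for exact inference. The proof of Anonymous (2024)[Proposition 1] treats the actions as unaffected by the contamination. Example (6), which applies fixed projections to the whitened observations, shows that this restriction cannot simply be dropped.

**Proposition 2.** *(Influence of $q$ outliers)*
For any fixed actions, any clean data and any $1\le q\le n$,

$$M_q\le\Delta_q\le qM_q+\zeta.\tag{7}$$

For $p=1$ the function $\Phi$ lies between two positive constants, so $M_q\asymp\chi_q$. As a baseline, Appendix B shows that for $p\ge1$ exact inference and unit-vector actions have $\mathrm{PIF}_n=O(n^3)$. Conjugate gradient actions also have a polynomial bound.

The next result shows that fixed actions pay for a small posterior variance with a large influence.

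**Proposition 3.** *(Uncertainty versus influence)*
Take any $i$ fixed actions and a point $\mathbf x$ with $k(\mathbf x,\mathbf x)=1$. Suppose that, on the clean data, $\varepsilon=\hat k_i(\mathbf x,\mathbf x)\le\sigma^2/(2i\bar\nu)$. Then $\chi_i\ge\sigma^2/(2i\varepsilon)$. For power weights with $1\le p<2$,

$$\Delta_i\ge a\,(i\varepsilon)^{-\gamma}.\tag{8}$$

There are kernels and actions attaining (8) up to a factor $Ai$ (Appendix C). Smooth actions do much worse.

**Proposition 4.** *(Analytic actions)*
Fix $i\ge2$, a continuous kernel $k$, a distribution $P$ with a density on $\mathbb R^d$, and a bounded measurable map $\boldsymbol\phi:\mathbb R^d\to\mathbb R^i$. Assume that:

- (a) on some open ball, the density lies between two positive constants, and the coordinates of $\boldsymbol\phi$ are real-analytic and linearly independent;
- (b) the matrix $\mathbf G=\iint\boldsymbol\phi(\mathbf x)k(\mathbf x,\mathbf x')\boldsymbol\phi(\mathbf x')^\top dP(\mathbf x)\,dP(\mathbf x')$ is positive definite.

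Draw $\mathbf x_1,\dots,\mathbf x_n$ independently from $P$, and let $\mathbf S$ have rows $\boldsymbol\phi(\mathbf x_j)^\top$. With probability tending to one as $n\to\infty$, we have $\chi_i\ge an^i$ for all clean data. On the same event, for power weights with $1\le p<2$ and all clean data with $\bar\nu\le\sqrt n$,

$$\mathrm{PIF}_i\ge a\,n^{(4/p-2)i}.\tag{9}$$

Here $a$ also depends on $\boldsymbol\phi$, $P$ and $k$.

For such a density, the assumptions hold for the inducing-point actions $\phi_l=k(\cdot,\mathbf u_l)$ at any distinct locations, if $k$ is squared exponential, or if $k$ is Matérn and $d\ge2$. With Huber-type weights, each further inducing point and outlier thus raises the exponent in (9) by two.

In the next setting, $i$ and $q$ may grow with $n$, and we obtain bounds in both directions.

**Proposition 5.** *(Eigenvector actions)*
Let $x_j=j/n$ on the circle $\mathbb R/\mathbb Z$ and let $k$ be stationary. Let $\mathcal S$ be spanned by the real Fourier eigenvectors of $\mathbf K$ with frequency at most $r\ge1$, where $i=2r+1\le n$. Assume that their eigenvalues are at least $\bar\nu$. Then, for $2\le q\le i$, we have $\chi_q\ge\sigma\,(n/(\pi i))^{q-1}$. For power weights with $1\le p<2$,

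$$a\Big(\frac{n}{\pi i}\Big)^{\gamma(q-1)}\le\Delta_q\le A\,qn\Big(\frac{9n}{i}\Big)^{\gamma(q-1)}.\tag{10}$$

By (3), in this setting

$$\log\mathrm{PIF}_q=(4/p-2)\,q\log(n/i)+O(q+\log n).$$

The lower bound needs only $q$ consecutive corrupted responses.

Finally, Anonymous (2024)[Proposition 2] bounds the relative error of $\hat\mu_i$ using the factor $\sqrt{1+\lambda_{\max}(\mathbf J_{\mathbf w})/\lambda_{\min}(\mathbf K)}$. This factor diverges as a single outlier grows. The best bound that does not depend on the responses is

$$R=\sup_{\mathbf y:\,\mathbf z\ne\mathbf 0}\frac{\|\hat\mu_*-\hat\mu_i\|_{\mathcal H_k}}{\|\hat\mu_*\|_{\mathcal H_k}}.$$

**Proposition 6.** *(Data-independent convergence constant)*
Take any $i$ fixed actions, and let $\chi$ be the value of $\chi_i$ at the clean data $\mathbf y=\mathbf 0$. For every weight function as in Section 2,

$$\frac{\chi}{i}-1\le R\le1+\chi\sqrt{\frac{n}{\lambda_{\min}(\mathbf K)}}.\tag{11}$$

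The dependence on the size of the outliers can therefore be removed, but $\chi$ must take its place. Even for IMQ weights, $R=\Omega(n^i)$ in the setting of Proposition 4, and $R\ge\frac\sigma i\big(\frac n{\pi i}\big)^{i-1}-1$ in that of Proposition 5. These are relative errors. For IMQ weights the absolute error is $O(\sqrt n)$, by (S1) below.

## 5 Conclusion

For fixed actions, the influence of outliers on IterRCGP is governed by the conditioning of interpolation in the action space. With power weights decaying more slowly than IMQ, this makes the PIF exponentially large for the inducing-point and eigenvector actions studied here, although it is polynomial for exact inference. This gives a new reason to use IMQ or faster-decaying weights when inference is approximate.

Our lower bounds are worst-case statements, as the PIF is. By (S1), outliers of size at most $T$ move the mean by at most $\zeta+A\sqrt q\,T^{1-p/2}$ when $1\le p<2$. Very large shifts therefore require very large outliers. The effect of randomly placed outliers of moderate size remains to be studied.

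## A Proof of Proposition 1

**Proof of (3).** In the coordinates $\mathbf K^{-1/2}\mathbf f$, the posterior has mean $\mathbf K^{1/2}\tilde{\mathbf v}_i$ and covariance $\boldsymbol\Sigma=\mathbf I-\mathbf K^{1/2}\tilde{\mathbf C}_i\mathbf K^{1/2}$. Since $\mathbf 0\preceq\tilde{\mathbf C}_i\preceq\tilde{\mathbf K}^{-1}\preceq(\mathbf K+\sigma^2\mathbf I)^{-1}$, we have

$$(\mathbf I+\mathbf K/\sigma^2)^{-1}\preceq\boldsymbol\Sigma\preceq\mathbf I.$$

The same holds for the contaminated covariance $\boldsymbol\Sigma_c$. Let $\boldsymbol\delta$ be the difference of the two means, so that $\|\boldsymbol\delta\|_2=\|\hat\mu_i^c-\hat\mu_i\|_{\mathcal H_k}$. Then

$$2\,\mathrm{KL}=\boldsymbol\delta^\top\boldsymbol\Sigma_c^{-1}\boldsymbol\delta+\big[\operatorname{Tr}(\boldsymbol\Sigma_c^{-1}\boldsymbol\Sigma)-n\big]+\ln\frac{\det\boldsymbol\Sigma_c}{\det\boldsymbol\Sigma}.$$

The first term lies between $\|\boldsymbol\delta\|_2^2$ and $(1+n/\sigma^2)\|\boldsymbol\delta\|_2^2$. Each of the other two is at most $\operatorname{Tr}(\mathbf K)/\sigma^2\le n/\sigma^2$. Their sum is nonnegative, being twice a KL divergence between centered Gaussians. ∎

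**Sufficiency.** For any actions, $\mathbf v=\tilde{\mathbf C}_i\mathbf r$ satisfies

$$\|\mathbf v\|_{\mathbf K}^2+\mathbf v^\top\mathbf N\mathbf v=\mathbf r^\top\mathbf v\le\tfrac14\|\mathbf N^{-1/2}\mathbf r\|_2^2+\mathbf v^\top\mathbf N\mathbf v.$$

Hence, for every $\mathbf r\in\mathbb R^n$,

$$\|\tilde{\mathbf C}_i\mathbf r\|_{\mathbf K}\le\tfrac12\|\mathbf N^{-1/2}\mathbf r\|_2.\tag{S1}$$

The weight condition says that $L=\sup_t|z(t)|/\sqrt{\nu(t)}$ is finite. Every posterior mean then has norm at most $L\sqrt n/2$. Thus $\Delta_n\le L\sqrt n$, and (3) gives the claim.

**Necessity.** Suppose that $L=\infty$. Choose a sequence of values $y_n^c$ along which $|z(y_n^c)|/\sqrt{\nu(y_n^c)}\to\infty$, and evaluate policy (6) on these data. Write $\mathbf S=\mathbf N^{-1/2}\mathbf S_0$. The matrix

$$\mathbf S^\top\tilde{\mathbf K}\mathbf S=\mathbf S^\top\mathbf K\mathbf S+\mathbf S_0^\top\mathbf S_0$$

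stays bounded, while the first entry of $\mathbf S^\top\mathbf z$ diverges. So $\boldsymbol\alpha=(\mathbf S^\top\tilde{\mathbf K}\mathbf S)^{-1}\mathbf S^\top\mathbf z$ diverges in norm. For $l\le i<n$, entry $l$ of $\tilde{\mathbf v}_i^c=\mathbf S\boldsymbol\alpha$ equals $\alpha_l/\sqrt{\nu(y_l)}$. Since $\mathbf K\succ0$, it follows that $\|\tilde{\mathbf v}_i^c\|_{\mathbf K}\to\infty$. By (3), $\mathrm{PIF}_1=\infty$. ∎

## B Proof of Proposition 2

The following lemma adapts the convex-hull property of weighted least squares (Dikin, 1974; Ben-Tal and Teboulle, 1990).

**Lemma 7.** *Let the actions be fixed, let the responses in $O$ be replaced, and let $b\in O$. Then $\tilde{\mathbf C}_i^c\mathbf e_b$ is a convex combination of $\mathbf 0$ and the vectors*

$$\frac{\mathbf g}{E_{\mathbf g}+\nu(y_b^c)},\tag{S2}$$

*where $\mathbf g$ runs over the cardinal actions of the feasible triples $(O,b,B)$. Each vector (S2) is a limit of vectors $\tilde{\mathbf C}_i^c\mathbf e_b$ with the same $O$ and $y_b^c$.*

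*Proof:* For a positive definite $\mathbf A$ and a subspace $V$, let $\mathbf C(\mathbf A,V)\mathbf r$ be the minimizer of $\frac12\mathbf v^\top\mathbf A\mathbf v-\mathbf r^\top\mathbf v$ over $V$. Write $\mathbf C=\mathbf C(\mathbf A,V)$. If $C_{jj}>0$ and $s\ge0$, then

$$\mathbf C(\mathbf A+s\mathbf e_j\mathbf e_j^\top,V)=\mathbf C-\frac{s\,\mathbf C\mathbf e_j\mathbf e_j^\top\mathbf C}{1+sC_{jj}},\qquad\mathbf C(\mathbf A,V\cap\mathbf e_j^\perp)=\mathbf C-\frac{\mathbf C\mathbf e_j\mathbf e_j^\top\mathbf C}{C_{jj}}.$$

The first identity is the Sherman–Morrison formula, and the second follows from the optimality conditions. The first matrix is therefore a convex combination of $\mathbf C$ and the second matrix, and it tends to the second as $s\to\infty$. If $C_{jj}=0$, then $V\subseteq\mathbf e_j^\perp$ and all three matrices coincide.

Now let $\mathbf A$ be the matrix of the quadratic form $\mathcal E(\mathbf v)+\nu(y_b^c)v_b^2$. Then

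$$\tilde{\mathbf K}^c=\mathbf A+\sum_{j\in O\setminus\{b\}}(\nu(y_j^c)-\sigma^2)\,\mathbf e_j\mathbf e_j^\top.$$

Removing the rank-one terms one at a time shows that $\tilde{\mathbf C}_i^c$ is a convex combination of the matrices $\mathbf C(\mathbf A,\mathcal S_B)$, where $B\subseteq O\setminus\{b\}$ and $\mathcal S_B=\{\mathbf v\in\mathcal S:\mathbf v_B=\mathbf 0\}$. Each of these matrices is approached by setting $y_j^c=0$ on $O\setminus(B\cup\{b\})$ and sending the $y_j^c$, $j\in B$, to infinity in turn.

If $v_b=0$ throughout $\mathcal S_B$, then $\mathbf C(\mathbf A,\mathcal S_B)\mathbf e_b=\mathbf 0$. Otherwise, the best vector with $v_b=s$ is $s\mathbf g$, with objective value $\frac12s^2(E_{\mathbf g}+\nu(y_b^c))-s$. Minimizing over $s$ gives (S2). ∎

**Upper bound.** Let $\mathbf z'$ be $\mathbf z$ with its entries in $O$ set to zero. Then

$$\tilde{\mathbf v}_i^c-\tilde{\mathbf v}_i=\sum_{b\in O}z(y_b^c)\,\tilde{\mathbf C}_i^c\mathbf e_b+\tilde{\mathbf C}_i^c\mathbf z'-\tilde{\mathbf C}_i\mathbf z.$$

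By Lemma 7, each term of the sum has $\mathbf K$-norm at most $M_q$. By (S1), each of the last two terms has $\mathbf K$-norm at most $\zeta/2$.

**Lower bound.** Fix a feasible triple and $t\in\mathbb R$. Consider two contaminations on $O$ that differ only in the sign of $y_b^c=\pm t$. Since $\nu$ is even and $z$ is odd, they share the matrix $\tilde{\mathbf C}_i^c$, and their representer weights differ by $2z(t)\tilde{\mathbf C}_i^c\mathbf e_b$. The triangle inequality gives $\Delta_q\ge|z(t)|\,\|\tilde{\mathbf C}_i^c\mathbf e_b\|_{\mathbf K}$. Pass to the limit in Lemma 7, then take the supremum over $t$ and the triple. ∎

We record the form in which (7) will be used.

**Lemma 8.** *For power weights with $1\le p<2$, we have $M_q\le A\max(1+E_{\mathbf g})^{\gamma/2}$. Moreover, if a $q$-cardinal action satisfies $\|\mathbf g\|_{\mathbf K}^2\ge\bar\nu\|\mathbf g\|_2^2$, then $\Delta_q\ge a\|\mathbf g\|_{\mathbf K}^\gamma$.*

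*Proof:* By (1), $|z(t)|\asymp|t|$ and $E+\nu(t)\asymp1+E+|t|^p$. Rescaling $t$ gives $\Phi(E)\asymp(1+E)^{1/p-1}$. The first claim follows from $\|\mathbf g\|_{\mathbf K}^2\le E_{\mathbf g}$.

For the second claim, (4) gives $E_{\mathbf g}\le2\|\mathbf g\|_{\mathbf K}^2$, and $g_b=1$ gives $\|\mathbf g\|_{\mathbf K}^2\ge\sigma^2$. Hence $1+E_{\mathbf g}\le(2+\sigma^{-2})\|\mathbf g\|_{\mathbf K}^2$, and we apply $\Delta_q\ge M_q$. ∎

**Baselines.** Suppose that $\mathcal S$ is spanned by standard unit vectors, as it is for exact inference. Then $\mathbf e_b$ satisfies the constraints of every feasible triple, so $\|\mathbf g\|_{\mathbf K}^2\le\mathcal E(\mathbf e_b)\le1$. Lemma 7 with $O=\{1,\dots,n\}$ shows that, for any responses,

$$\|\tilde{\mathbf v}_i\|_{\mathbf K}\le\sum_j\frac{|z(y_j)|}{\nu(y_j)}\le n\Phi(0).\tag{S3}$$

For $p\ge1$ we have $\Phi(0)<\infty$, and (3) gives $\mathrm{PIF}_n=O(n^3)$.

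The identity $\hat{\mathbf v}=\mathbf N^{-1}(\mathbf z-\mathbf K\hat{\mathbf v})$ and (S3) also give $\|\hat{\mathbf v}\|_\infty\le\Phi(0)(1+n/\sigma^2)$. The Euclidean error of conjugate gradients is nonincreasing (Hestenes and Stiefel, 1952), so its iterates started at zero satisfy $\|\tilde{\mathbf v}_i\|_2\le2\|\hat{\mathbf v}\|_2$. Their PIF is therefore polynomial in $n$.

## C Proof of Proposition 3

Let $\mathbf v=\tilde{\mathbf C}_i\mathbf k_{\mathbf x}\in\mathcal S$. Then $\mathbf k_{\mathbf x}^\top\mathbf v=\mathbf v^\top\tilde{\mathbf K}\mathbf v=1-\varepsilon\ge\frac12$. The reproducing property gives $|\mathbf k_{\mathbf x}^\top\mathbf h|\le\|\mathbf h\|_{\mathbf K}$ for every $\mathbf h$. Therefore

$$0<\sigma^2\|\mathbf v\|_2^2\le(1-\varepsilon)-\|\mathbf v\|_{\mathbf K}^2\le\varepsilon(1-\varepsilon).$$

A nonzero vector of $\mathcal S$ is *elementary* if its support is minimal under inclusion. Every $\mathbf v\in\mathcal S$ is a sum of elementary vectors $\mathbf h_l$ whose nonzero entries have the same signs as the corresponding entries of $\mathbf v$ (Rockafellar, 1969; Ekbatani *et al.*, 2022, Lemma 2.1). By Carathéodory's theorem for cones, at most $i$ terms are needed. Agreement of signs and the Cauchy–Schwarz inequality give

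$$\sum_l\|\mathbf h_l\|_2^2\le\|\mathbf v\|_2^2,\qquad\sum_l(\mathbf k_{\mathbf x}^\top\mathbf h_l)^2\ge\frac{(1-\varepsilon)^2}{i}.$$

Hence some elementary vector $\mathbf g$ satisfies

$$\varrho:=\frac{(\mathbf k_{\mathbf x}^\top\mathbf g)^2}{\|\mathbf g\|_2^2}\ge\frac{\sigma^2(1-\varepsilon)}{i\varepsilon}\ge\frac{\sigma^2}{2i\varepsilon}\ge\bar\nu.$$

Rescale $\mathbf g$ so that a nonzero entry of least absolute value is $g_b=1$. By minimality, the vectors of $\mathcal S$ vanishing wherever $\mathbf g$ vanishes form the line $\mathbb R\mathbf g$. Some $i-1$ of these coordinates already cut out that line. Taking them as $B$ shows that $\mathbf g$ is $i$-cardinal.

Every nonzero entry of $\mathbf g$ has absolute value at least one, so $|\mathbf k_{\mathbf x}^\top\mathbf g|\le\|\mathbf g\|_1\le\|\mathbf g\|_2^2$. Consequently,

$$\|\mathbf g\|_{\mathbf K}\ge|\mathbf k_{\mathbf x}^\top\mathbf g|\ge\varrho,\qquad\|\mathbf g\|_{\mathbf K}^2\ge\varrho\|\mathbf g\|_2^2\ge\bar\nu\|\mathbf g\|_2^2.$$

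This proves the bound on $\chi_i$, and Lemma 8 gives (8). ∎

**Tightness.** Take $\mathbf y=\mathbf 0$ and $n\ge2i\sigma^2$, and let the actions be the indicators of $i$ disjoint blocks of size $n/i$. For a feasible triple, the indicator of the block containing $b$ satisfies the constraints. So $E_{\mathbf g}\le(n/i)^2+\sigma^2n/i$, and (7) with Lemma 8 gives $\Delta_i\le Ai(n/i)^\gamma$. As the length scale of a squared exponential kernel tends to infinity, $\varepsilon\to\sigma^2/(n+\sigma^2)$. For a large length scale, the hypothesis of Proposition 3 holds and $\Delta_i\le Ai(i\varepsilon)^{-\gamma}$.

## D Proof of Proposition 4

In this appendix, constants may depend on $\boldsymbol\phi$, $P$ and $k$. We write $\mathbf S_O$ for the rows of $\mathbf S$ indexed by $O$.

**Lemma 9.** *Under assumption (a), with probability tending to one there is a set $O$ of $i$ indices such that the least singular value of $\mathbf S_O$ lies in $(0,An^{1-i}]$.*

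*Proof:* Let $U$ be the ball in (a). On $U^i$, define

$$F(\mathbf u_1,\dots,\mathbf u_i)=\det[\boldsymbol\phi(\mathbf u_1),\dots,\boldsymbol\phi(\mathbf u_i)].$$

Linear independence means that $\boldsymbol\phi(U)$ spans $\mathbb R^i$. So $F$ is a nonzero analytic function, and its zero set has measure zero. Almost surely, any $i$ design points in $U$ therefore give a nonsingular matrix. It remains to find a nearly singular one. We distinguish two cases, according to the largest rank of $[\boldsymbol\phi,\partial_1\boldsymbol\phi,\dots,\partial_d\boldsymbol\phi]$ on $U$.

**Case 1: rank at most two.** Shrink $U$ so that $\phi_1\ne0$. By analyticity, the coordinates remain independent. The map $\boldsymbol\psi=\boldsymbol\phi/\phi_1$ is nonconstant, and its Jacobian has rank at most one.

On a smaller ball the rank is exactly one, and the constant rank theorem gives $\boldsymbol\psi=\boldsymbol\eta\circ\tau$ for a smooth real function $\tau$ and a smooth curve $\boldsymbol\eta$. Shrinking once more, we may assume that $\tau(U)$ is a bounded interval on which $\boldsymbol\eta^{(i-1)}$ is bounded.

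With probability tending to one, $U$ contains at least $an$ design points. By the pigeonhole principle, $i$ of them have $\tau$-values in an interval of length $A/n$. Expand $\boldsymbol\eta$ at one of these values, $\tau_0$. By Taylor's theorem, the $i$ vectors $\boldsymbol\phi(\mathbf x_j)$ lie within $An^{1-i}$ of the span of $\boldsymbol\eta(\tau_0),\dots,\boldsymbol\eta^{(i-2)}(\tau_0)$. This span has dimension at most $i-1$, which proves the claim.

**Case 2: rank at least three.** After renumbering the input coordinates, $\boldsymbol\phi,\partial_1\boldsymbol\phi,\partial_2\boldsymbol\phi$ are independent somewhere in $U$. We first construct a zero of $F$ at which $F$ depends to first order on every one of its $i$ arguments.

Choose $\mathbf u_1,\dots,\mathbf u_{i-1}\in U$ such that the following families are bases of $\mathbb R^i$:

- (G1) $\{\boldsymbol\phi(\mathbf u_l):l<i\}\cup\{\partial_1\boldsymbol\phi(\mathbf u_j)\}$, for each $1\le j<i$;
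- (G2) $\{\boldsymbol\phi(\mathbf u_l):l<i,\ l\ne j\}\cup\{\partial_1\boldsymbol\phi(\mathbf u_1),\partial_2\boldsymbol\phi(\mathbf u_1)\}$, for each $2\le j<i$.

Each requirement asks that an analytic determinant be nonzero. None of these determinants vanishes identically, because any independent family can be completed to a basis by values of $\boldsymbol\phi$. Almost every choice therefore satisfies them all.

Let $\boldsymbol\beta\ne\mathbf 0$ be orthogonal to $\boldsymbol\phi(\mathbf u_1),\dots,\boldsymbol\phi(\mathbf u_{i-1})$, and put $h=\boldsymbol\beta^\top\boldsymbol\phi$. By (G1), $\partial_1h(\mathbf u_j)\ne0$ for all $j<i$. The implicit function theorem provides a smooth curve $\mathbf u(t)$ in $\{h=0\}$ with $\mathbf u(0)=\mathbf u_1$, whose initial velocity $\boldsymbol\xi\ne\mathbf 0$ lies in the plane of the first two coordinates. Write

$$\boldsymbol\phi(\mathbf u(t))=\sum_{j<i}\theta_j(t)\boldsymbol\phi(\mathbf u_j),\qquad\text{so that}\qquad\partial_{\boldsymbol\xi}\boldsymbol\phi(\mathbf u_1)=\sum_{j<i}\theta_j'(0)\boldsymbol\phi(\mathbf u_j).$$

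We have $\theta_1(0)=1$. For $j\ge2$ we have $\theta_j(0)=0$, and (G2) forces $\theta_j'(0)\ne0$. Fix a small $t\ne0$ and set $\mathbf u_i=\mathbf u(t)$. Then every $\theta_j(t)$ is nonzero, and $\partial_1h(\mathbf u_i)\ne0$.

The matrix $[\boldsymbol\phi(\mathbf u_1),\dots,\boldsymbol\phi(\mathbf u_i)]$ has rank $i-1$. Its left null vector is $\boldsymbol\beta$ and its right null vector is $\boldsymbol\theta=(\theta_1(t),\dots,\theta_{i-1}(t),-1)$. Its adjugate is therefore $\kappa\boldsymbol\theta\boldsymbol\beta^\top$ for some $\kappa\ne0$. At this point $F=0$, and Jacobi's formula gives

$$\frac{\partial F}{\partial(\mathbf u_j)_1}=\kappa\,\theta_j\,\partial_1h(\mathbf u_j)\ne0\qquad(1\le j\le i).\tag{S4}$$

We now count tuples near the zero set, as in the problem of the smallest random triangle (Grimmett and Janson, 2003). Choose small cubes $U_j\subset U$ centered at the $\mathbf u_j$. We take them so small that, on their product, the derivatives (S4) and the $i-1$ largest singular values of the matrix stay bounded away from zero. Put $\delta=n^{1-i}$ and

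$$\mathcal T=\{|F|\le\delta\}\cap(U_1\times\dots\times U_i).$$

Near the chosen point, $F$ is Lipschitz and its zero set is a smooth graph. Hence $\pi_n:=P^{\otimes i}(\mathcal T)\ge a\delta$ for large $n$. If all arguments but the $j$th are held fixed, the conditional probability of $\mathcal T$ is at most $A\delta$. Indeed, $F$ is monotone in the first coordinate of that argument, with derivative bounded away from zero.

Form $i$ disjoint groups of $n'=\lfloor n/i\rfloor$ design points. Let $Z$ count the tuples in $\mathcal T$ whose $j$th point comes from group $j$. Then $\mathbb EZ=(n')^i\pi_n\to\infty$.

Tuples with no common point are independent. At most $i(n')^{2i-1}$ ordered pairs of distinct tuples share a point, and both members of such a pair lie in $\mathcal T$ with probability at most $A\delta\pi_n$. By Chebyshev's inequality,

$$\Pr(Z=0)\le\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac1{\mathbb EZ}+\frac{iA\delta}{n'\pi_n}\longrightarrow0.$$

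For a tuple in $\mathcal T$, the product of the singular values is at most $\delta$. The least one is therefore at most $A\delta$. ∎

**Proof of Proposition 4.** By the law of large numbers for bounded V-statistics, $n^{-2}\mathbf S^\top\mathbf K\mathbf S\to\mathbf G$ in probability. With probability tending to one, we thus have, for all $\boldsymbol\alpha$,

$$\|\mathbf S\boldsymbol\alpha\|_{\mathbf K}^2\ge an^2\|\boldsymbol\alpha\|_2^2,\qquad\|\mathbf S\boldsymbol\alpha\|_2^2\le An\|\boldsymbol\alpha\|_2^2.\tag{S5}$$

Take $O$ from Lemma 9. Some column $\boldsymbol\alpha$ of $\mathbf S_O^{-1}$ has norm at least $an^{i-1}$. For the corresponding $b\in O$, the vector $\mathbf g=\mathbf S\boldsymbol\alpha$ is the only element of $\mathcal S$ that equals one at $b$ and vanishes on $O\setminus\{b\}$. It is therefore $i$-cardinal, whatever the clean data.

By (S5), $\|\mathbf g\|_{\mathbf K}\ge an^i$. For large $n$ we also have $\|\mathbf g\|_{\mathbf K}^2\ge an\|\mathbf g\|_2^2\ge\sqrt n\,\|\mathbf g\|_2^2$. Lemma 8 and (3) now give (9). ∎

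**Inducing points.** For the squared exponential kernel, the functions $k(\cdot,\mathbf u_l)$ are analytic everywhere. For a Matérn kernel they are analytic off the inducing points, and that set is connected when $d\ge2$. In both cases, a linear relation on a ball would extend to $\mathbb R^d$ and contradict strict positive definiteness. This gives (a), on a ball avoiding the inducing points.

Next, $\boldsymbol\alpha^\top\mathbf G\boldsymbol\alpha$ is the integral, against the spectral density of $k$, of the squared modulus of the Fourier transform of the signed measure $(\boldsymbol\alpha^\top\boldsymbol\phi)P$. The spectral density is positive, and the measure is nonzero when $\boldsymbol\alpha\ne\mathbf 0$. This gives (b).

## E Proof of Proposition 5

We read indices modulo $n$ and put $\omega=e^{2\pi\sqrt{-1}/n}$. The space $\mathcal S$ consists of the real vectors $g_j=\sum_{|l|\le r}\hat g_l\,\omega^{lj}$. By assumption, they all satisfy $\|\mathbf g\|_{\mathbf K}^2\ge\bar\nu\|\mathbf g\|_2^2$.

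The two interpolation estimates below are versions of known bounds in super-resolution (Donoho, 1992; Demanet and Nguyen, 2015; Li and Liao, 2021). We include proofs to obtain constants valid for all $q\le i$.

**Lower bound.** Take $O=\{0,\dots,q-1\}$, $b=0$ and $B=O\setminus\{0\}$. This triple is feasible, since trigonometric interpolation of degree $r$ at $q\le2r+1$ distinct nodes is always possible. The $(q-1)$th forward difference of its cardinal action at $0$ equals $\pm1$. By Cauchy–Schwarz and Parseval's identity,

$$1\le\sum_{|l|\le r}|\hat g_l|\,|\omega^l-1|^{q-1}\le\Big(\frac{2\pi r}{n}\Big)^{q-1}\sqrt{\frac in}\,\|\mathbf g\|_2.$$

Hence $\|\mathbf g\|_{\mathbf K}\ge\sigma\|\mathbf g\|_2\ge\sigma(n/(\pi i))^{q-1}$, and Lemma 8 applies.

**Upper bound.** Consider any triple. By translation we may assume that $b=0$. Enlarge $B$ if necessary to $q-1$ distinct nonzero residues, represented so that $0<|j_1|\le\dots\le|j_{q-1}|\le n/2$. Then $|j_t|\ge t/2$. Put

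$$Q=\Big\lfloor\frac{2r}{q-1}\Big\rfloor\ge\frac r{q-1},\qquad l_t=\min\Big\{Q,\Big\lfloor\frac n{2|j_t|}\Big\rfloor\Big\}\ge1,$$

and define

$$h_j=\operatorname{Re}\Big[\omega^{-rj}\prod_{t=1}^{q-1}\frac{\omega^{l_tj}-\omega^{l_tj_t}}{1-\omega^{l_tj_t}}\Big].$$

All frequencies lie in $[-r,r]$, so $\mathbf h\in\mathcal S$. Moreover, $h_0=1$ and $\mathbf h_B=\mathbf 0$. Since $l_t|j_t|\le n/2$,

$$|1-\omega^{l_tj_t}|\ge\frac{4l_t|j_t|}n\ge\min\Big\{1,\frac{4Q|j_t|}n\Big\}\ge\frac{2rt}{n(q-1)}.$$

Using $i\le3r$, we obtain

$$\|\mathbf h\|_\infty\le\Big(\frac nr\Big)^{q-1}\frac{(q-1)^{q-1}}{(q-1)!}\le\Big(\frac{en}r\Big)^{q-1}\le\Big(\frac{9n}i\Big)^{q-1}.$$

Since $\bar\nu\le\lambda_{\max}(\mathbf K)\le n$, we have $E_{\mathbf g}\le\mathcal E(\mathbf h)\le2n^2\|\mathbf h\|_\infty^2$. Lemma 8 and $\gamma\le1$ then give $M_q\le An(9n/i)^{\gamma(q-1)}$. Finally, (1) implies $z(t)^2/\nu(t)\le A\nu(t)^\gamma$, so $\zeta\le An$. The claim follows from (7). ∎

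## F Proof of Proposition 6

At the clean data $\mathbf y=\mathbf 0$, the form (4) does not depend on $O$. The constraints $\mathbf v_B=\mathbf 0$ of a feasible triple have rank at most $i-1$ on $\mathcal S$, so $B$ can be reduced to at most $i-1$ indices without changing $\mathbf g$. Hence $\chi_n=\chi_i=\chi$.

**Upper bound.** Any response vector is a contamination of $\mathbf 0$ with $O=\{1,\dots,n\}$. Lemma 7 therefore gives $\|\tilde{\mathbf C}_i\mathbf N\mathbf e_b\|_{\mathbf K}\le\chi$ for every $b$. Since $\mathbf z=(\mathbf K+\mathbf N)\hat{\mathbf v}$,

$$\hat{\mathbf v}-\tilde{\mathbf v}_i=(\mathbf I-\tilde{\mathbf C}_i\mathbf K)\hat{\mathbf v}-\tilde{\mathbf C}_i\mathbf N\hat{\mathbf v}.$$

The first term has $\mathbf K$-norm at most $\|\hat{\mathbf v}\|_{\mathbf K}$, because $\mathbf 0\preceq\mathbf K^{1/2}\tilde{\mathbf C}_i\mathbf K^{1/2}\preceq\mathbf I$. The second has $\mathbf K$-norm at most $\chi\|\hat{\mathbf v}\|_1\le\chi\sqrt{n/\lambda_{\min}(\mathbf K)}\,\|\hat{\mathbf v}\|_{\mathbf K}$.

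**Lower bound.** Let $\mathbf g$ attain $\chi$, with $O=B\cup\{b\}$ and $|O|\le i$. Set $y_j=t$ on $B$, $y_b=\pm t$, and $y_j=0$ elsewhere. Let $t\to\infty$ along values with $z(t)\ne0$. Such values exist, because $z=t+\sigma^2\nu'/\nu$ and $\nu\to\infty$.

Applied to exact inference, (S3) gives, for either sign,

$$\|\hat{\mathbf v}\|_{\mathbf K}\le i\,|z(t)|/\nu(t).$$

The vector $\mathbf g_t=\nu(t)\tilde{\mathbf C}_i\mathbf e_b$ minimizes, over $\mathcal S$,

$$\|\mathbf v\|_{\mathbf K}^2+\sigma^2\sum_{j\notin O}v_j^2+\nu(t)\Big[(v_b-1)^2+\sum_{j\in B}v_j^2\Big].$$

The minimum is at most $E_{\mathbf g}$, so $\mathbf g_t$ stays bounded. Every limit point satisfies the constraints of the triple and has energy at most $E_{\mathbf g}$. By uniqueness, $\mathbf g_t\to\mathbf g$.

The two signs give representer weights differing by $2z(t)\tilde{\mathbf C}_i\mathbf e_b$. For at least one of them,

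$$\|\tilde{\mathbf v}_i\|_{\mathbf K}\ge\frac{|z(t)|}{\nu(t)}\|\mathbf g_t\|_{\mathbf K}\ge\frac{\chi-o(1)}i\,\|\hat{\mathbf v}\|_{\mathbf K}.$$

The triangle inequality gives $R\ge\chi/i-1$. ∎
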